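# A Sharp Demand Threshold for the Existence of Equilibria in an Inviscid Hydrogen and Electricity Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Cournot–Nash model of a coupled hydrogen and electricity market due to Dvurechensky et al. extends beyond affine demand when its linear pipeline equations are taken without viscosity. There are $N\ge2$ firms with measurable strategies. The price at total sales $S$ is $a(t)-b(t)D(S)$, where $D$ is $C^2$ and $D'(S)>0$ for $S>0$. Under the condition
$$-2\le \frac{SD''(S)}{D'(S)}\le \frac{2(N+1)}{N-1}\qquad (S>0),$$
monotonicity yields an equilibrium in every feasible market, with or without viscosity. We prove that this condition is necessary in the inviscid model. If it fails at a single point, then some feasible market on a tree of frictionless, inviscid pipes, with piecewise constant data, has no generalized Nash equilibrium. In particular, concavity of the inverse demand does not suffice there, although it makes every firm's problem convex.

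## 1 Introduction

A hydrogen pipeline lets a producer of electricity move energy through time. Gas withdrawn at one moment is unavailable elsewhere in the network after a delay, so the physics of transport links markets that meet at different times. Dvurechensky, Geiersbach, Hintermüller, Kannan, Kater and Zöttl [1] describe the resulting competition as a generalized Nash equilibrium problem (GNEP) and state an existence theorem for it. They use affine demand and regularize the gas equations by an artificial viscosity $\varepsilon>0$. They also point to two extensions. One is nonlinear demand, for which they suggest concavity and the theory of one-shot Cournot games as a guide. The other is the removal of the viscosity.

In this contribution, we find the exact extent to which these extensions can be combined. For $\varepsilon=0$ and measurable strategies, an equilibrium exists in all feasible markets with a given demand curve if and only if the curvature bound in the abstract holds. For a duopoly with price $a(t)-S^\lambda$, $\lambda\ge2$, existence is guaranteed up to $\lambda=7$ and fails on some network for every $\lambda>7$. In these examples the feasible set is convex and weakly compact, and each profit is concave in the firm's own decision. Every restriction of the game to finite-dimensional subspaces has an equilibrium. The continuous-time game has none, variational or otherwise.

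The result relates to three strands of the literature. The first is existence theory for GNEPs with PDE constraints. Grimm et al. [2] treat a gas market, and Kanzow et al. [3] give the abstract theorem used in [1]. The closest work on the inviscid side is by Bongarti and Hintermüller [4]. They prove existence for convex games governed by linear hyperbolic equations, including gas networks, assuming weakly lower semicontinuous objectives and a compactness property of the strategy-to-state map. Our examples show that convexity and norm continuity alone cannot replace such hypotheses.

The second strand concerns concave and monotone games. In finite dimensions, concavity in the player's own decision suffices for existence [5]. Monotonicity is a stronger property, normally used for uniqueness or for algorithms; Kannan and Shanbhag [6] verify it for Cournot games with power demand under a bound relating the exponent to the number of firms. The sufficiency half of our theorem is a routine argument of this type. The new part is its converse: for a given demand curve, monotonicity is necessary for existence on all inviscid networks.

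The third strand is the study of games without measurable equilibria, including the Bayesian games of Simon [7], Hellman [8], and Simon and Tomkowicz [9], and the stochastic games of Levy [10]. From this work we take the plan of first excluding indifference by means of a non-invertible map and then deriving a contradiction from parity. There, the payoffs and the information or transition structure are designed for the purpose. Here, the demand curve is prescribed, there is no uncertainty, and different times are linked by finitely many travel times in pipes. Our non-invertible map is the interval translation of Boshernitzan and Kornfeld [11]; see also [12].

Section 2 sets out the model. Section 3 states and proves the theorem, and Section 4 discusses its scope. The appendix proves the facts we need about the interval map.

## 2 Equilibrium model

We use the model of [1], with three changes explained in Remark 2.1.

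### 2.1 Network topology

The grid $(\mathcal V^E,\mathcal E^E)$ and the pipeline network $(\mathcal V^H,\mathcal E^H)$ are finite directed trees. Their common nodes are the power-to-gas (PtG) and gas-to-power (GtP) stations. The set $\mathcal V^g$ consists of the GtP stations and the renewable plants, and $\mathcal V^s$ is the set of sale nodes. The stations and the hydrogen sale nodes are the *boundary nodes* of the pipeline network, and each meets one pipe. All other hydrogen nodes are *inner nodes*. An inner node that meets only one pipe is a closed end.

### 2.2 Agent's decisions and objective

**Decisions.** Firm $i\in\{1,\dots,N\}$ chooses generation $g_{i\nu}$ on $\mathcal V^g$, sales $s_{i\nu}$ on $\mathcal V^s$, and conversion $c_{i\nu}$ on $\mathcal V^{\rm PtG}$. If $\varepsilon>0$, it also chooses pressures $\hat p_{i\nu}$ at the boundary nodes. Each component of its decision $u_i$ belongs to $L^2(0,T)$ and lies a.e. between zero and a constant $g_\nu^{\max}$, $s_\nu^{\max}$, $c_\nu^{\max}$ or $p_\nu^{\max}$.

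The firm's gas flow $\hat q_{i\nu}$ equals $\eta_\nu c_{i\nu}$ at a PtG station, $\eta_\nu g_{i\nu}$ at a GtP station, and $\eta_\nu s_{i\nu}$ at a hydrogen sale node. Its withdrawals may not exceed its injections:
$$\int_0^T\Big(\sum_{\nu\in\mathcal V^{\rm PtG}}\hat q_{i\nu}-\sum_{\nu\in\mathcal V^{\rm GtP}\cup(\mathcal V^s\cap\mathcal V^H)}\hat q_{i\nu}\Big)\,dt\ge0.\tag{1}$$

**Objective.** With $S_\nu=\sum_js_{j\nu}$, the profit of firm $i$ is
$$f_i(u)=\int_0^T\Big[\sum_{\nu\in\mathcal V^s}s_{i\nu}\big(a_\nu-b_\nu D(S_\nu)\big)-\sum_{\nu\in\mathcal V^g}\kappa_{i\nu}g_{i\nu}-\sum_{\nu\in\mathcal V^{\rm PtG}}\kappa_{i\nu}c_{i\nu}\Big]dt.$$
The choice $D(S)=S$ is the one in [1]. The inverse demand is concave when $D$ is convex.

### 2.3 Operational constraints

**Electricity network.** For all $i$ and $e\in\mathcal E^E$, a.e. in time,
$$\sum_{\nu\in\mathcal V^E}(s_{i\nu}+c_{i\nu}-g_{i\nu})=0,\qquad \sum_{\nu\in\mathcal V^E}\hat A_{e\nu}\sum_j(s_{j\nu}+c_{j\nu}-g_{j\nu})\le\theta_e,\tag{2}$$
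where $\hat A$ is the distribution factor matrix.

**Gas network.** We use units in which the sound speed and the cross-section equal one. On each pipe, the pressure and flow $y=(p,q)$ satisfy
$$y_t-\varepsilon y_{xx}+By_x+Cy=0,\qquad y(\cdot,0)=y_0,\tag{3}$$
where $B(p,q)=(q,p)$ and $C(p,q)=(0,\gamma_1q+\gamma_2p)$. The coefficients $\gamma_1,\gamma_2$ come from gravity and linearized friction. They vanish for horizontal pipes linearized at rest.

Let $n^e(\nu)$ be $1$ at the head of $e$ and $-1$ at its tail. At an inner node, $p$ is continuous and $\sum_e q^en^e=0$. At a boundary node, $q=\sum_i\hat q_{i\nu}$. If $\varepsilon>0$, then in addition $q_x$ is continuous and $\sum_ep^e_xn^e=0$ at inner nodes, and $p=\sum_i\hat p_{i\nu}$ at boundary nodes. We call these the *node conditions*. The state constraints are
$$0\le q^e\le q_e^{\max},\qquad 0\le p^e\le p_e^{\max}\qquad\text{a.e.}\tag{4}$$

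Since the decisions are only measurable, we interpret (3) after averaging in time. A square integrable function $y$ is a *state* for $u$ if the following holds for every $\psi\in C^1([0,T])$ with $\psi(T)=0$. The function $Y=\int_0^T\psi y\,dt$ is of class $H^2$ on each pipe ($H^1$ if $\varepsilon=0$), it satisfies the node conditions with the boundary data integrated against $\psi$, and
$$-\varepsilon Y_{xx}+BY_x=\psi(0)y_0+\int_0^T(\psi'y-\psi Cy)\,dt.\tag{5}$$

### 2.4 The overall model

The feasible set $\mathfrak F$ consists of all $u=(u_1,\dots,u_N)$ that satisfy the box constraints, (1) and (2), and that have a state satisfying (4). A point $\bar u\in\mathfrak F$ is a *generalized Nash equilibrium* if
$$f_i(u_i,\bar u_{-i})\le f_i(\bar u)\qquad\text{for all } i \text{ and all } (u_i,\bar u_{-i})\in\mathfrak F.$$

**Remark 2.1.** We depart from [1] in three ways. First, $D$ may be nonlinear. Second, we allow $\varepsilon=0$. The system is then of first order and takes one condition at each boundary node, so the pressure there is no longer a decision. Third, decisions lie in $L^2$ rather than $H^1$. Box constraints do not bound the $H^1$ norm, as $\sin^2(nt)$ shows, so the boundedness used in the proof of [1, Lemma 3.4] is not available in $H^1$. It does hold in $L^2$.

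## 3 Existence and nonexistence of an equilibrium

### 3.1 Assumptions and main result

**Assumption 3.1.**

(i) (Demand curve) $D\in C^2([0,\infty))$, $D(0)=0$, and $D'>0$ on $(0,\infty)$.

(ii) (Objectives) $N\ge2$, the functions $a_\nu,b_\nu\in L^\infty(0,T)$ are nonnegative, and the costs $\kappa_{i\nu}$ are nonnegative constants.

(iii) (Networks) The efficiencies $\eta_\nu$, the capacities $\theta_e$, and all upper bounds are positive constants. Moreover, $\varepsilon\ge0$, $\gamma_1,\gamma_2\in L^\infty$, and $y_0\in L^2$.

A *market* is a choice of the networks and of all data other than $N$ and $D$. Set
$$\rho(S)=\frac{SD''(S)}{D'(S)},\qquad \rho_N=\frac{2(N+1)}{N-1}.$$

**Theorem 3.2.** *Fix $N$ and $D$, and consider markets satisfying Assumption 3.1.*

*(a) If $-2\le\rho(S)\le\rho_N$ for all $S>0$, then every market with $\varepsilon\ge0$ and $\mathfrak F\neq\emptyset$ has a generalized Nash equilibrium.*

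*(b) If $\rho(S_0)\notin[-2,\rho_N]$ for some $S_0>0$, then there is a market with $\varepsilon=0$, $\gamma_1=\gamma_2=0$ and $0\in\mathfrak F$ that has no generalized Nash equilibrium. It has one sale node, $b\equiv1$, and inactive transmission limits. Its intercept $a$ and initial state $y_0$ are step functions with finitely many steps.*

**Corollary 3.3.** *Let $D(S)=S^\lambda$ with $\lambda\ge2$. Every feasible market with $\varepsilon=0$ has a generalized Nash equilibrium if and only if $\lambda\le(3N+1)/(N-1)$.*

This follows because $\rho\equiv\lambda-1$. For convex $D$, each $f_i$ is concave in $u_i$. By Lemma 3.4 below and Rosen's theorem [5], the market in (b) then has an equilibrium whenever each firm is restricted to a finite-dimensional subspace of decisions.

### 3.2 Solutions to the PDE

**Lemma 3.4.** *Each $u$ has at most one state. The set $\mathfrak F$ is convex, closed and bounded in $L^2$.*

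*Proof.* Let $y$ be the difference of two states, and let $k\in C_c^\infty(0,\infty)$ be nonnegative with integral one. Taking $\psi=k(t-\cdot)$ in (5) shows that the time convolution $z=k*y$ satisfies
$$z_t-\varepsilon z_{xx}+Bz_x=-k*(Cy),\qquad z(0)=0,$$
with homogeneous node conditions. Multiply by $z$ and integrate over the network. The terms $\sum_e pq\,n^e$ and $\varepsilon\sum_e(pp_x+qq_x)n^e$, formed with the components of $z$, vanish at each node. Hence $\|z(t)\|\le\|C\|_\infty\int_0^t\|y\|\,d\tau$. Letting $k$ concentrate at zero and applying Gronwall's lemma gives $y=0$.

Convexity and boundedness of $\mathfrak F$ are immediate. Suppose $u^n\in\mathfrak F$ and $u^n\to u$. By (4), a subsequence of the states converges weakly to a function $y$ satisfying (4). For each $\psi$, equation (5) bounds $Y^n$ in $H^2$, or in $H^1$ if $\varepsilon=0$. Thus (5) and the node conditions pass to the limit, as do the remaining constraints. ∎

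The next lemma shows that a tree of pipes can impose delayed capacity constraints on pairs of stations. Consider an abstract tree with at least one edge. We call its vertices *stations* and its edges *links*. Let $T_0\ge1$. Give each station a weight $\omega_v>0$ and a delay $\tau_v\in[0,T_0]$, and give each link a capacity $Q_l>0$. Put
$$\eta_v=\frac{1+\deg v}{2\omega_v},\qquad\eta_0=\min_v\eta_v,\qquad w_v(t)=\frac1{\omega_v}\sum_ig_{iv}(t+\tau_v),$$
where generation is extended by zero to negative times.

**Lemma 3.5.** *Fix bounds on generation and conversion, and let $L>3T_0$ and $T=3L+T_0$. There is a pipeline tree with $\varepsilon=0$, $C=0$ and piecewise constant $y_0$ that has the following properties. Its boundary nodes are the stations $v$, which are GtP nodes with efficiencies $\eta_v$, and one PtG node with efficiency $\eta_0$. Every decision within the bounds has a state, and this state satisfies (4) if and only if*
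$$w_v(t)+w_{v'}(t)\le Q_l\,1_{[0,1)}(t)\qquad\text{for a.e. }t<T_0\text{ and every link }l=\{v,v'\}.\tag{6}$$

*Proof.* For each station $v$, introduce a hub and a pipe of length $2L-\tau_v$ directed from the hub to $v$. For each link $l=\{v,v'\}$, introduce a junction with four pipes:

- two pipes of length $L$, directed to the hubs of $v$ and $v'$;
- a supply pipe of length $2T$, directed into the junction;
- a dead-end pipe of length $2T$, directed out of the junction.

The far ends of the long pipes are closed, except that one supply pipe starts at the PtG node. The resulting graph is a tree. Initially $(p,q)=(p^*,0)$ for a large constant $p^*$, apart from one pulse in each supply pipe. This pulse has $p-p^*=q=Q_l$ at distances between $3L$ and $3L+1$ from the junction.

On each pipe we write the solution as
$$p-p^*=\phi(t-x)+\chi(t+x),\qquad q=\phi(t-x)-\chi(t+x).$$
We call $\phi$ the forward wave and $\chi$ the backward wave. If waves $r_1,\dots,r_d$ arrive at an inner node of degree $d$, the node conditions give $p-p^*=\Pi:=\frac2d\sum_e r_e$ there. The wave leaving along pipe $e$ is $\Pi-r_e$.

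Station $v$ emits the backward wave $-\eta_v\sum_ig_{iv}\le0$. Its hub reflects a nonnegative forward wave and transmits the fraction $2/(1+\deg v)$ towards each adjacent junction. The transmitted wave arrives there with the value $-w_v(t)$ at time $3L+t$. At the junction of $l=\{v,v'\}$ we therefore have
$$\Pi(3L+t)=\tfrac12\big(Q_l1_{[0,1)}(t)-w_v(t)-w_{v'}(t)\big).$$
No further scattering occurs before time $T$. Indeed, no wave returns to a station before time $4L-2T_0>T$, none returns to a hub before time $4L-T_0$, and none traverses a long pipe. These waves define a state, which is unique by Lemma 3.4. They are bounded independently of $p^*$. We may therefore choose $p^*$, $p^{\max}$ and $q^{\max}$ so that (4) reduces to $q\ge0$.

In the dead-end pipe, $q(x,t)=\Pi(t-x)$. So $q\ge0$ implies (6). Conversely, suppose (6) holds. Each junction then sends the forward waves $\Pi$, $\Pi+w_v$ and $\Pi+w_{v'}$, which are nonnegative. Into its supply pipe it sends the backward wave $-\frac12(Q_l1_{[0,1)}+w_v+w_{v'})\le0$. The pulses and the PtG injection are nonnegative forward waves. Thus all forward waves are nonnegative and all backward waves are nonpositive, which gives $q\ge0$. ∎

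### 3.3 Proof of existence of equilibria

For $\rho\in\mathbb R$ and $k\in\{1,\dots,N\}$, define the $N\times N$ matrix
$$J^k_{ij}=1+\delta_{ij}+\rho\,\delta_{ik}.$$
These matrices differ only by a relabeling of the firms. For $s\ge0$ with $S=\sum_js_j>0$, and with $\rho=\rho(S)$, we have
$$\frac{\partial}{\partial s_j}\big(D(S)+s_iD'(S)\big)=D'(S)\sum_k\frac{s_k}{S}J^k_{ij}.\tag{7}$$

**Lemma 3.6.** *The form $z\mapsto z^\top J^1z$ is nonnegative if and only if $-2\le\rho\le\rho_N$. For every other $\rho$, the following hold.*

*(i) The form takes every nonzero real value at some $z$ with $z_1\ne0$.*

*(ii) There is a $z$ with $z_1\neq0$, $z^\top J^1z=0$ and $\sum_iJ^1_{ii}z_i^2>0$.*

*Proof.* Put $n=N-1$ and $Z=\sum_iz_i$. Then $z^\top J^1z=|z|^2+Z^2+\rho z_1Z$. For fixed $z_1$ and $Z$, this is smallest when $z_2=\dots=z_N=\zeta$. It then equals
$$(2+\rho)(z_1^2+nz_1\zeta)+nN\zeta^2.\tag{8}$$
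This form is nonnegative exactly when $0\le2+\rho\le4N/n$, which is the stated range.

Outside that range the form takes negative values, and it is positive at the second unit vector. Continuity and homogeneity give (i).

For (ii) with $\rho>\rho_N$, take a zero of (8) with $z_1=1$. All diagonal entries of $J^1$ are positive in this case. For $\rho<-2$, take $z=(1,\zeta,0,\dots,0)$, where $\zeta$ is the positive root of $(2+\rho)(1+\zeta)+2\zeta^2=0$. Then $z^\top J^1z=0$ and $\sum_iJ^1_{ii}z_i^2=-(2+\rho)\zeta>0$. ∎

**Proof of Theorem 3.2(a).** Let $F(u)=(-\nabla_{u_i}f_i(u))_i$. Its sales components are $-a_\nu+b_\nu(D(S_\nu)+s_{i\nu}D'(S_\nu))$, and its other components are constant. It is Lipschitz continuous on $\mathfrak F$. By (7) and Lemma 3.6, it is monotone and each $f_i$ is concave in $u_i$.

We use [13, Chapter III, Theorem 1.4]: if $F$ is a continuous monotone map on a nonempty, closed, bounded and convex subset of a Hilbert space, then the set contains a point $\bar u$ with $\langle F(\bar u),u-\bar u\rangle\ge0$ for all its points $u$. By Lemma 3.4 this applies to $\mathfrak F$. Taking $u=(u_i,\bar u_{-i})$ and using concavity shows that $\bar u$ is an equilibrium. ∎

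### 3.4 A system without measurable solutions

Let $\alpha\in(\frac14,\frac13)$ be a root of $\alpha^3-\alpha^2-3\alpha+1$. Define $\Phi:[0,1)\to[0,1)$ and two step functions $\sigma$ and $\vartheta$ by the following table.

| Interval | $\Phi(t)-t$ | $\sigma(t)$ | $\vartheta(t)$ |
|---|---|---|---|
| $\Delta_1=[\alpha,1)$ | $-\alpha$ | $-1$ | $1/4$ |
| $\Delta_2=[\alpha^2,\alpha)$ | $-\alpha^2$ | $-1$ | $1/2$ |
| $\Delta_3=[0,\alpha^2)$ | $1-\alpha^2$ | $+1$ | $3/4$ |

**Lemma 3.7.** *No measurable function $\xi:[0,1)\to[0,1]$ satisfies, for a.e. $t$,*
$$\begin{aligned}\sigma(t)\big(\xi(\Phi t)-\vartheta(t)\big)>\tfrac1{10}&\ \Longrightarrow\ \xi(t)>\tfrac9{10},\\ \sigma(t)\big(\xi(\Phi t)-\vartheta(t)\big)<-\tfrac1{10}&\ \Longrightarrow\ \xi(t)<\tfrac1{10}.\end{aligned}\tag{9}$$

The proof is in Appendix A. We now express (9) through Cournot interactions.

**Schedules.** A *trading period* $m$ consists of an interval $I_m\subset[0,1)$ of positive length, a leader $k_m\in\{1,\dots,N\}$, a vector $\beta^m\in\mathbb R^N$ with $\beta^m_{k_m}\ne0$, and shifts $d^m_i$ with $I_m+d_i^m\subset[0,1)$. In Section 3.5, the leader will sell about $S_0$ during this period, and the sales of firm $i$ will vary by a small multiple of $\beta_i^mx_i(t+d_i^m)$.

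A *schedule* is a finite list of trading periods. It defines an operator on $L^\infty(0,1)^N$ by
$$(Ax)_i(t)=\sum_{m:\ t-d_i^m\in I_m}\beta_i^m\sum_jJ^{k_m}_{ij}\beta_j^m\,x_j(t-d_i^m+d_j^m).\tag{10}$$
Joining two schedules adds their operators.

**Lemma 3.8.** *Let $\rho\notin[-2,\rho_N]$. There is a schedule for which no measurable functions $x:[0,1)\to[0,1]^N$ and $\Lambda:[0,1)\to\mathbb R^N$ satisfy, a.e. and for all $i$,*
$$\Big|\Lambda_i+(Ax)_i+\frac{\sigma\vartheta}N\Big|\le\frac1{20N},\qquad x_i>0\Rightarrow\Lambda_i\ge0,\qquad x_i<1\Rightarrow\Lambda_i\le0.\tag{11}$$

*Proof.* For an operator $A$ of the form (10) and a scalar function $\xi$, write $\bar A\xi=\sum_i(A(\xi\mathbf 1))_i$, where $\mathbf 1=(1,\dots,1)^\top$.

*Step 1: one-way interaction.* Fix $j\in\{1,2,3\}$. Let $d$ and $\sigma_j$ be the values of $\Phi(t)-t$ and $\sigma$ on $\Delta_j$. Since $\rho\ne0,-2$, we may put
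$$\zeta'=\frac{\sigma_j}{\rho(\rho+2)},\qquad \zeta=-(1+\rho)\zeta'.$$
Take two periods with interval $\Delta_j$ in which firm 2 has shift $d$ and all other shifts are zero. The first has leader 1 and $\beta=(1,\zeta,0,\dots,0)$. The second has leader 2 and $\beta=(1,\zeta',0,\dots,0)$. Up to a step function times $\xi(t)$, they contribute to $\bar A\xi(t)$ the terms
$$\big((1+\rho)\zeta+\zeta'\big)1_{\Delta_j}(t)\,\xi(t+d)+\big(\zeta+(1+\rho)\zeta'\big)1_{\Delta_j}(t-d)\,\xi(t-d).$$
The two coefficients are $-\sigma_j$ and $0$. The six periods together therefore give $\bar A\xi=-\sigma\,(\xi\circ\Phi)+\varphi\,\xi$ for a step function $\varphi$.

*Step 2: removal of the diagonal.* A period with leader 1 and zero shifts contributes $(\beta^\top J^1\beta)1_{I}\,\xi$ to $\bar A\xi$. By Lemma 3.6(i), finitely many such periods cancel $\varphi\,\xi$. We obtain a schedule whose operator $W$ satisfies
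$$\bar W\xi=-\sigma\,(\xi\circ\Phi).$$
Choose $K\ge1$ such that $\|(Wx)_i\|_\infty\le K\max_j\|x_j\|_\infty$ for all $i$ and $x$.

*Step 3: synchronization of the firms.* Take $z$ from Lemma 3.6(ii). For each permutation $\pi$ of the firms, add a period with interval $[0,1)$, zero shifts, leader $\pi(1)$, and $\beta_{\pi(j)}=z_j$. These periods act pointwise by a matrix that is invariant under relabeling of the firms. Its entries sum to zero and its trace is positive. It therefore equals $R(\mathrm{Id}-\frac1N\mathbf 1\mathbf 1^\top)$ with $R>0$. We rescale $z$ so that $R=20NK(K+1)$. The complete schedule has the operator
$$Ax=R(x-\xi\mathbf 1)+Wx,\qquad \xi:=\frac1N\sum_ix_i.$$

*Step 4: contradiction.* Suppose (11) holds. Then $|\Lambda_i+R(x_i-\xi)|\le K+1$. If $x_i>\xi$, then $x_i>0$ and so $\Lambda_i\ge0$. If $x_i<\xi$, then $x_i<1$ and so $\Lambda_i\le0$. In both cases,
$$|x_i-\xi|\le\frac{K+1}R<\frac1{10}.$$
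Now sum the first inequality of (11) over $i$. The terms containing $R$ cancel, and replacing $x$ by $\xi\mathbf 1$ in $Wx$ gives
$$\Big|\sum_i\Lambda_i-\sigma\,(\xi\circ\Phi-\vartheta)\Big|\le\frac{NK(K+1)}R+\frac1{20}=\frac1{10}.$$
If $\sigma(\xi\circ\Phi-\vartheta)>\frac1{10}$ at some $t$, then some $\Lambda_i(t)$ is positive. Hence $x_i(t)=1$ and $\xi(t)>\frac9{10}$. The opposite inequality likewise gives $\xi(t)<\frac1{10}$. So $\xi$ satisfies (9), contrary to Lemma 3.7. ∎

### 3.5 Proof of nonexistence of equilibria

We prove Theorem 3.2(b). Put $\rho=\rho(S_0)$ and fix the schedule of Lemma 3.8, with periods $m=1,\dots,m_0$. Let $h\in(0,1]$ satisfy $h\max_{i,m}|\beta_i^m|\le1$. We will take $h$ small, and afterwards choose the intercept, the costs and $L$, in this order.

**Stations and links.** Firm $i$ will be the only profitable user of the following stations, which we call its *own*.

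- There are two stations $v_i^+$ and $v_i^-$ of weight $h^2$, with delays $\tau_i^+=3(m_0+2i-1)$ and $\tau_i^-=3(m_0+2i)$. They are joined by a link of capacity $1$.
- For each $m$ with $\beta_i^m\ne0$, there is a station $v_{im}$ of weight $h|\beta_i^m|$ and delay $3m-d_i^m$. It is linked to $v_i^-$ if $\beta_i^m>0$ and to $v_i^+$ if $\beta_i^m<0$. The capacity of this link is
$$Q_{im}=1+\delta_{ik_m}\frac{S_0}{h|\beta_i^m|}.$$

To obtain a tree, link $v_i^-$ to $v_{i+1}^+$ with capacity $2$ for $i<N$. These last constraints follow from the others. We write $w_i^\pm$ and $w_{im}$ for the corresponding functions $w_v$, and set $T_0=3(m_0+2N)+2$.

**The market.** The grid is a star centered at the single sale node. Its leaves are the stations, the PtG node, and one renewable plant, whose output we denote by $g_{i0}$. The bound on generation is $S_0+1$ at each station. Renewable generation and conversion are both bounded by $h^2$. By (2),
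$$s_i=\sum_vg_{iv}+g_{i0}-c_i,$$
where the sum runs over the stations. Choose $s^{\max}$ and the transmission limits, independently of $h$, so large that they are never reached. Put
$$M=\max_{0\le S\le Ns^{\max}}\big(D(S)+SD'(S)\big).$$

Let $O\subset[0,T_0)$ be the union of the *main periods* $3m+I_m$ and the *auxiliary periods* $\tau_i^\pm+[0,1)$. Set $b\equiv1$. Set $a=0$ outside $O$ and $a=M+2$ on the main periods. On the auxiliary periods, $a$ is a step function, specified below, with
$$a\ge M+2+h^{-1}(M+1)\sum_{i,m}|\beta_i^m|.\tag{12}$$
A firm pays the unit cost $1$ at its own stations and $\|a\|_\infty+1$ at all other stations. Renewable generation and conversion are free.

Finally, take the pipeline network of Lemma 3.5, with $L>3T_0$ so large that
$$3L\eta_0h^2\ge T_0(S_0+1)\sum_v\eta_v.\tag{13}$$
The zero decision is feasible. Suppose that $u$ is an equilibrium, and define the net marginal revenue
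$$\mu_i=a-1-D(S)-s_iD'(S).$$
For all sales within the bounds, $a-1-M\le\mu_i\le a-1$. In particular, $\mu_i\ge1$ on $O$.

**Elimination of the other decisions.** Consider the following deviation of firm $i$. Outside $O$, it shuts down all stations and sets $g_{i0}=c_i=h^2$, so that it sells nothing. On $O$, it keeps the output of its own stations, shuts down the others, and sets $g_{i0}=h^2$ and $c_i=0$.

This deviation preserves (6), because no withdrawal increases. It satisfies (1) by (13). Outside $O$, the old profit rate is at most $-\sum_vg_{iv}$ and the new one is zero. On $O$, raising $g_{i0}-c_i$ is strictly profitable, and so is shutting down a station that is not the firm's own.

Since $u$ is an equilibrium, every firm therefore uses only its own stations, uses them only on $O$, and has $g_{i0}-c_i=h^2$ on $O$. Its profit outside $O$ is zero.

By (6), each $w_v$ vanishes outside $[0,1)$. The window $\tau_v+[0,1)$ of a station meets only that station's own period, because the periods start from distinct multiples of $3$ and $|d_i^m|<1$. Thus $w_{im}$ vanishes outside $I_m+d_i^m$.

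Conversely, firm $i$ may choose any nonnegative $w_i^\pm$ and $w_{im}$ that have these supports and satisfy its own links. The generation bounds then hold because $h|\beta_i^m|\le1$ and $h\le1$. Constraint (1) is met as in the deviation above.

**Saturation of the links.** Since $\mu_i>0$ on $O$, the link of $v_{im}$ is saturated a.e. on $I_m+d_i^m$.

Suppose that the slack $1-w_i^+-w_i^-$ is positive on a set of positive measure. Raise $w_i^+$ by a small fraction of the slack. Lower each $w_{im}$ linked to $v_i^+$ by the same amount on $I_m+d_i^m$. This is feasible, since $w_{im}=Q_{im}-w_i^+$ is at least the slack there. The first-order gain per unit is at least
$$h^2\big(a(\tau_i^++t)-1-M\big)-h(M+1)\sum_m|\beta_i^m|,$$
which is positive by (12). This contradicts optimality, so $w_i^++w_i^-=1$ a.e. on $[0,1)$.

Put $x_i=w_i^+$. For $t\in I_m$, the sales are then
$$s_i(3m+t)=S_0\delta_{ik_m}+h\max(-\beta_i^m,0)+h\beta_i^m\,x_i(t+d_i^m)+h^2.\tag{14}$$

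**Optimality conditions.** Firm $i$ may replace $x_i$ by any measurable function with values in $[0,1]$, keeping its links saturated. The gradient of its profit with respect to $x_i$ is
$$\Gamma_i(t)=h\sum_{m:\ t-d_i^m\in I_m}\beta_i^m\,\mu_i(3m+t-d_i^m)+h^2\big(\mu_i(\tau_i^++t)-\mu_i(\tau_i^-+t)\big).$$
Optimality requires
$$\Gamma_i\ge0\ \text{ a.e. on }\{x_i>0\},\qquad\Gamma_i\le0\ \text{ a.e. on }\{x_i<1\}.\tag{15}$$

The function $s\mapsto D(S)+s_iD'(S)$ is $C^1$. By (7) and (14), on the main periods,
$$\mu_i(3m+t)=\mu_i^m-hD'(S_0)\sum_jJ^{k_m}_{ij}\beta_j^m\,x_j(t+d_j^m)+o(h).$$
The constant $\mu_i^m$ depends on $h$, but not on $x$ or on the auxiliary values of $a$. On the auxiliary periods $S\le(N+1)h^2$, so $\mu_i=a-1+O(h^2)$. Consequently,
$$\Gamma_i(t)=\varphi_i(t)+h^2\big(a(\tau_i^++t)-a(\tau_i^-+t)\big)-h^2D'(S_0)(Ax)_i(t)+o(h^2),$$
where $\varphi_i(t)=h\sum_{m:\,t-d_i^m\in I_m}\beta_i^m\mu_i^m$ is a step function. The remainder is uniform in $t$ and $x$. It does not depend on $L$, on the costs, or on the auxiliary values of $a$.

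Fix $h$ so small that the remainder is at most $h^2D'(S_0)/(20N)$ in absolute value. Then choose $a$ on the auxiliary periods as a step function that satisfies (12) and
$$\varphi_i(t)+h^2\big(a(\tau_i^++t)-a(\tau_i^-+t)\big)=-h^2D'(S_0)\,\frac{\sigma(t)\vartheta(t)}N .$$
This is possible because only the difference of the two values is prescribed. None of these choices depends on $u$.

By (15), the functions $x$ and $\Lambda=\Gamma/(h^2D'(S_0))$ now satisfy (11). This contradicts Lemma 3.8, so the market has no equilibrium. ∎

## 4 Conclusion

For the inviscid version of the market in [1], with measurable strategies, we have characterized the demand curves that guarantee an equilibrium on every feasible network. They are exactly those for which the one-shot Cournot game is monotone. Concavity of the inverse demand, which suffices in finite dimensions, is not enough. The firms' first-order conditions are linked by the travel times of pressure waves, and they can form a system with no measurable solution.

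The counterexamples use undamped waves and firm-specific costs, and the network depends on $N$ and $D$. For $\varepsilon>0$, or for nonzero friction, we have proved only that the curvature bound is sufficient. Whether a positive viscosity restores existence for every concave inverse demand remains open.

## Appendix A The interval map

We prove Lemma 3.7. The map $\Phi$ is a reflected form of the example in [11], and its self-similarity is known [11, 12]. We verify everything that we use. Note that images and preimages of null sets under $\Phi$ are null.

**Self-similarity.** The equation for $\alpha$ reads $1-\alpha^2=3\alpha-\alpha^3$. Direct substitution gives
$$\Phi(\alpha t)=\alpha\Phi(t)+\begin{cases}0,&t\in\Delta_1,\\3\alpha,&t\in\Delta_2,\\2\alpha,&t\in\Delta_3.\end{cases}$$
Since $\Phi$ subtracts $\alpha$ on $[\alpha,1)$, the first return of $\alpha t$ to $[0,\alpha)$ is $\alpha\Phi(t)$. The *excursion* of $\alpha t$ consists of this point and its iterates before that return. In the three cases, it visits the intervals with indices
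$$(2),\qquad(3,1,1,1),\qquad(3,1,1).\tag{16}$$

**Claim 1.** *If $Z$ is measurable, $\Phi(Z)\subset Z$, and $\Phi$ is injective on $Z$, then $Z$ is null.*

Put $Z'=\{t\in[0,1):\alpha t\in Z\}$. By self-similarity, $\Phi(Z')\subset Z'$. Suppose $t,t'\in Z'$ have the same image, and let $j\le k$ be the return times of $\alpha t$ and $\alpha t'$. Injectivity on $Z$ gives $\alpha t=\Phi^{k-j}(\alpha t')$. As $k$ is the first return time, this forces $j=k$ and $t=t'$. So $Z'$ satisfies the hypotheses of the claim.

On $Z$, the map $\Phi$ is an injective piecewise translation. Hence $\Phi^3(Z)$ has full measure in $Z$. Four consecutive points of an orbit cannot all lie in $\Delta_1$, because $4\alpha>1$. Almost every point of $Z$ therefore lies on the excursion of a point of $\alpha Z'$. Define
$$\|Z\|=|Z\cap\Delta_1|+2|Z\cap\Delta_2|+2|Z\cap\Delta_3|.$$
By (16),
$$\|Z\|\le\alpha\big(2|Z'\cap\Delta_1|+5|Z'\cap\Delta_2|+4|Z'\cap\Delta_3|\big)\le\tfrac52\alpha\,\|Z'\|.$$
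Take the supremum over all sets satisfying the hypotheses. Since $\frac52\alpha<1$, this supremum is zero.

**Claim 2.** *If $\chi$ is measurable, $|\chi|\le1$, and $\chi=\sigma\,(\chi\circ\Phi)$ a.e., then $\chi=0$ a.e.*

The products of $\sigma$ along the three excursions in (16) are $-1$, $-1$ and $+1$. These are the values of $\sigma$ on $\Delta_1$, $\Delta_2$ and $\Delta_3$. Hence $t\mapsto\chi(\alpha t)$ also satisfies the hypotheses.

Write $X(r)=\int_0^r\chi\,dt$, and let $X^*$ be the supremum of $|X(r)|$ over all such $\chi$ and all $r\in[0,1]$. Rescaling gives $|X(r')|\le\alpha X^*$ for $r'\le\alpha$. On $[\alpha,1)$ we have $\chi(t)=-\chi(t-\alpha)$. So for $r=j\alpha+r'$ with $0\le r'<\alpha$, the value $X(r)$ equals $X(r')$ if $j$ is even and $X(\alpha)-X(r')$ if $j$ is odd. It follows that $X^*\le2\alpha X^*$. Since $2\alpha<1$, we get $X^*=0$, which proves the claim.

**Proof of Lemma 3.7.** Suppose $\xi$ satisfies (9) a.e. Remove the exceptional set together with all its iterated preimages. This leaves a set $E$ of full measure with $\Phi(E)\subset E$, on which (9) holds everywhere. Let
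$$Z=\{t\in E:\tfrac1{10}\le\xi(t)\le\tfrac9{10}\}.$$
For $t\in Z$, (9) gives $|\xi(\Phi t)-\vartheta(t)|\le\frac1{10}$. In particular $\Phi t\in Z$. The three values of $\vartheta$ are at least $\frac14$ apart, so $\xi(\Phi t)$ determines the interval $\Delta_j$ that contains $t$. Thus $\Phi$ is injective on $Z$, and $Z$ is null by Claim 1.

For a.e. $t$, it follows that $\xi(\Phi t)>\frac9{10}$ or $\xi(\Phi t)<\frac1{10}$. Put $\chi=\operatorname{sign}(\xi-\frac12)$. Then $\xi(\Phi t)-\vartheta(t)$ has the sign $\chi(\Phi t)$ and has modulus greater than $\frac1{10}$. By (9), $\chi=\sigma\,(\chi\circ\Phi)$ a.e. Since $|\chi|=1$ a.e., this contradicts Claim 2. ∎

## References

[1] P. Dvurechensky, C. Geiersbach, M. Hintermüller, A. Kannan, S. Kater, G. Zöttl. A Cournot-Nash model for a coupled hydrogen and electricity market. arXiv:2410.20534, 2024.

[2] V. Grimm, M. Hintermüller, O. Huber, L. Schewe, M. Schmidt, G. Zöttl. A PDE-constrained generalized Nash equilibrium approach for modeling gas markets with transport. TRR 154 preprint, 2021.

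[3] C. Kanzow, V. Karl, D. Steck, D. Wachsmuth. The multiplier-penalty method for generalized Nash equilibrium problems in Banach spaces. *SIAM J. Optim.* 29 (2019), 767–793.

[4] M. Bongarti, M. Hintermüller. State constrained convex Nash equilibrium problems coupled with linear hyperbolic PDEs. arXiv:2607.13299, 2026.

[5] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $N$-person games. *Econometrica* 33 (1965), 520–534.

[6] A. Kannan, U. V. Shanbhag. Distributed computation of equilibria in monotone Nash games via iterative regularization techniques. *SIAM J. Optim.* 22 (2012), 1177–1205.

[7] R. S. Simon. Games of incomplete information, ergodic theory, and the measurability of equilibria. *Israel J. Math.* 138 (2003), 73–92.

[8] Z. Hellman. A game with no Bayesian approximate equilibria. *J. Econom. Theory* 153 (2014), 138–151.

[9] R. S. Simon, G. Tomkowicz. A Bayesian game without $\epsilon$-equilibria. arXiv:1702.02090, 2017.

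[10] Y. Levy. Discounted stochastic games with no stationary Nash equilibrium: two examples. *Econometrica* 81 (2013), 1973–2007. Corrigendum, with A. McLennan, *Econometrica* 83 (2015), 1237–1252.

[11] M. Boshernitzan, I. Kornfeld. Interval translation mappings. *Ergodic Theory Dynam. Systems* 15 (1995), 821–832.

[12] H. Bruin, S. Troubetzkoy. The Gauss map on a class of interval translation mappings. *Israel J. Math.* 137 (2003), 125–148.

[13] D. Kinderlehrer, G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.
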